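# THE COST OF ADAPTIVE IMPORTANCE SAMPLING FOR BRANCHING CASCADES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study rare-event simulation for branching processes on general state spaces when the score is a product over collisions. A known size function, such as energy, limits each history to $n$ collisions, and cost is the number of one-collision integrals and draws. Suppose the importance function is within a factor $1+\eta$ of a known $d$-dimensional linear model, and put $\Lambda=1+\eta\sqrt d$. For binary branching, a learning algorithm attains a fixed relative error at cost $n^{\log_2\Lambda}$, times a factor polynomial in $n$, $\Lambda$, the size of the model and the logarithm of a known range bound. No algorithm has an asymptotically smaller worst-case exponent when $d$ and $\Lambda$ are polynomial in $n$ and $\log\Lambda/\log\log n\to\infty$. If the model is exact and conditional draws are available, convergence is exponential. If an approximation within an integer factor $K\ge2$ is supplied in advance, the optimal exponent of $n$ lies between $\log_2(1+K)$ and $2\log_2(1+\sqrt K)$. Versions are proved for any bounded number of offspring.

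*Keywords:* Branching process; learning algorithm; non-Boltzmann tally; particle transport; rare event; splitting; zero variance

*AMS Subject Classification:* Primary 65C05; Secondary 60J80, 68Q17

## 1. Introduction

This paper asks how accurately an importance function must be modelled if rare events in a branching process are to be simulated efficiently. A photon entering a detector starts a shower. One may want the probability that every secondary is absorbed, that none triggers a veto, or that the total deposit falls in a given channel. Such *non-Boltzmann* tallies (Booth (1994)) depend on the history as a whole. The reduction to a single random walk that serves for additive tallies (see Cox *et al.* (2022)) does not apply to them.

For a single random walk, Booth (1985) observed that learning the zero-variance kernel can give exponential convergence. Kollman *et al.* (1999) proved this for finite state spaces. Baggerly, Cox and Picard (2000) treated general state spaces when the importance function belongs exactly to a finite-dimensional linear model; see also Kong and Spanier (2011) and Meester (2018). Baggerly *et al.* close by noting that exact models are often unavailable, and that in experiments an inexact model gives rapid convergence to a limiting accuracy.

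For a chain, a crude importance function is still useful. An approximation within a factor $K$ yields accurate estimates at a cost polynomial in $K$ and the path length. This principle goes back to Sinclair and Jerrum (1989), and the analysis of splitting by Dean and Dupuis (2009) is in a similar spirit.

We show that this principle fails under branching, and we find what replaces it: the error of the model enters the *exponent* of the cost. Consider binary cascades of at most $n$ collisions with a known size function, and a $d$-dimensional model with relative error $\eta$. In the range specified in Corollary 4.1, the optimal worst-case cost is

$$n^{(1+o(1))\log_2(1+\eta\sqrt d)}.$$

For example, with $d=n$ an error $\eta=d^{-1/2}$ permits polynomial cost, while an error of one percent makes the optimal cost $n^{(1/2+o(1))\log_2n}$. The upper bound is attained without a pilot estimate or a prescribed design. Given conditional draws, we also prove exponential convergence for exact models, and nearly exponential convergence down to relative error $\eta$ when $\eta$ is small.

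The closest complexity result we know is the quasi-polynomial sampler for context-free languages of Gore *et al.* (1997), which also loses a factor at each of logarithmically many levels. That particular problem has a polynomial algorithm (Meel and de Colnet (2024)), whereas in our setting the loss is unavoidable. Lindsten *et al.* (2017) develop particle methods on a fixed tree. Etessami *et al.* (2012) compute extinction probabilities in polynomial time when the types can be listed.

Several of our tools are borrowed. Splitting whole collections of particles is Booth's (1994) supertrack idea. Following the smallest particle first is a standard way to save storage in shower codes (Nelson *et al.* (1985)). Our parameter updates are slab cuts from the ellipsoid method (Grötschel *et al.* (1988)), and restarting from uncertain states resembles the planning method of Yin *et al.* (2022). The amplification of model error by $\sqrt d$, and the use of almost orthogonal features to exhibit it, come from Du *et al.* (2020) and Lattimore *et al.* (2020).

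Section 2 sets out the problem, and Section 3 gives the assumptions and the estimation method. Section 4 states the theorems and proves the upper bounds. The example in Section 5 proves the lower bound, and Section 6 discusses limitations.

## 2. Notation and definitions

### 2.1. Cascades

Fix an integer $m\ge2$. Constants in $O(\cdot)$ may depend on $m$, and $\log$ is the natural logarithm. Particles have states in a measurable space $E$, and each state $x$ has a positive integer *size* $\ell(x)$. A *collision* replaces a particle at $x$ by a *family* $\xi=(y_1,\ldots,y_j)$, where $0\le j\le m$ and

$$\ell(y_1)\ge\cdots\ge\ell(y_j),\qquad \sum_i\ell(y_i)\le\ell(x)-1. \tag{1}$$

The first condition is only a convention about the order of listing. By the second, a history started at $x$ has at most $\ell(x)$ collisions.

Each collision contributes a non-negative factor to the score. Let $P(x,\mathrm d\xi)$ be the law of the family multiplied by this factor. More generally, $P$ may be any finite non-negative kernel satisfying (1). We call $(E,\ell,P)$ a *cascade*.

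A function $g$ on $E$ is extended to finite sequences by $g(\xi)=\prod_i g(y_i)$, with $g(\emptyset)=1$. The *importance function*, or expected score, is determined by induction on size from

$$\mu(x)=\int P(x,\mathrm d\xi)\,\mu(\xi). \tag{2}$$

The goal is to estimate $\mu(x_0)$, for a given state $x_0$, with small relative error.

In a shower where every collision dissipates at least one unit of energy, $\ell$ can be the energy. With factors 0 and 1, $\mu$ is then the probability that no particle escapes, or that none is detected.

Other tallies are covered by enlarging the state. Take any branching process with at most $m$ offspring and a non-negative integer deposit at each collision. The probability that a history from $x$ has exactly $\ell$ collisions and total deposit $a$ satisfies (2) on triples $(x,\ell,a)$. The kernel sums over the ways of sharing the remaining collisions and deposit among the offspring.

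### 2.2. Zero-variance importance sampling

Let $\nu>0$ be an approximation to $\mu$, with $\nu/\mu$ bounded. Define

$$r=\frac{\mu}{\nu},\qquad \zeta(x)=\int P(x,\mathrm d\xi)\nu(\xi),\qquad Q_\nu(x,\mathrm d\xi)=\frac{P(x,\mathrm d\xi)\nu(\xi)}{\zeta(x)}.$$

This is the branching form of the approximate zero-variance kernel of Baggerly *et al.* (2000). Simulate a history from $x$ under $Q_\nu$, let $\xi_v$ be the family of particle $v$, and score

$$Y=\nu(x)\prod_v\frac{\zeta(v)}{\nu(v)}.$$

**Proposition 2.1.** *Put $\bar r(v)=\int Q_\nu(v,\mathrm d\xi)r(\xi)$. Then*

$$\mu(v)=\zeta(v)\bar r(v),\qquad Y=\mu(x)\prod_v\frac{r(\xi_v)}{\bar r(v)}. \tag{3}$$

*In particular, $Y$ is unbiased, and $Y=\mu(x)$ when $\nu=\mu$.*

*Proof.* The first identity is (2). It gives $\zeta(v)/\nu(v)=r(v)/\bar r(v)$. Every particle except the first belongs to exactly one family, so $\prod_v r(v)=r(x)\prod_v r(\xi_v)$. Each factor in (3) has conditional mean 1.

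### 2.3. Splitting

A *stack* is a finite sequence of states, its last entry being the top. We define a population of stacks, starting from the single stack $(x)$. Each non-empty stack $(S',y)$ independently creates the stacks $(S',\xi)$, where $\xi$ runs over a Poisson process with intensity

$$\frac{\zeta(y)}{\nu(y)}\,Q_\nu(y,\mathrm d\xi). \tag{4}$$

By (1), the smallest member of a family is placed on top. Empty stacks create nothing. The total size of a stack falls at each step, so the population ends within $\ell(x)$ generations. Let $Z$ be the number of empty stacks created. We call this a *splitting run*, and $\nu(x)Z$ is its estimate of $\mu(x)$.

## 3. Statement of assumptions

### 3.1. Process assumptions

**Assumption 3.1.** *The size function is known, $\ell\le n$, and $0<\mu<\infty$ on $E$.*

The algorithm learns about $P$ through *calls*, made at $x_0$ or at states already generated.

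- A *basic call* at $x$ returns $\zeta(x)$ and a draw from $Q_\nu(x,\cdot)$, for the current $\nu$. These are the operations that adaptive importance sampling requires for a chain.
- A *conditional call* also specifies a set $U\subset E$ by an explicit inequality. It reports whether, under $Q_\nu(x,\cdot)$, the family meets $U$ with positive probability. If so, it draws a family conditioned to meet $U$.

When a collision has finitely many outcomes, both calls are finite sums. Cost means the number of calls. Our algorithms use a further number of real arithmetic operations and basis evaluations per call that is polynomial in $n$ and $d$.

### 3.2. Model and estimation method

**Assumption 3.2.** *A partition of $E$ into at most $J$ measurable classes, a measurable map $B:E\to\mathbb R^d$, and constants $\eta\ge0$ and $\kappa\ge1$ are known. There are unknown vectors $\beta_j$ with Euclidean norm $\|\beta_j\|\le1$ such that the function $f$, equal to $\beta_j^TB$ on class $j$, satisfies*

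$$\mu\le f\le(1+\eta)\mu.$$

*Moreover, $\|B(x)\|\le\kappa\mu(x)$ for all $x\in E$.*

The classes let the coefficients depend on size or on other labels. The constant $\kappa$ plays the part of the known lower bound on $\mu$ in Baggerly *et al.* (2000). It may be enormous for rare events, and it enters our bounds only through $\log\kappa$.

An exact model exists for a branching version of their rod problem. Let flights on a finite interval have unit mean, and let offspring start at the collision site, with laws and score factors that do not depend on that site. Induction in (2) shows that, for each size and direction, $\mu$ is a linear combination of the functions $v^a\mathrm e^{bv}$ of position $v$, with integers $0\le a\le n$ and $|b|\le n$.

For each class we maintain an ellipsoid $\{c+Hw:\|w\|\le1\}$ of candidate coefficients, with $H$ invertible. Initially $c=0$ and $H=2I$. For $x$ in that class, put

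$$\sigma(x)=\|H^TB(x)\|,\qquad \nu(x)=c^TB(x)+\sigma(x).$$

As long as the ellipsoids contain the $\beta_j$,

$$\mu\le f\le\nu\le f+2\sigma. \tag{5}$$

A *cut at $x$ with value $a$* changes the ellipsoid of the class of $x$ as follows. Multiply $H$ on the right by an orthogonal matrix so that $H^TB(x)=\sigma(x)e_1$. With $t=(a-c^TB(x))/\sigma(x)$, set

$$c\leftarrow c+tHe_1,\qquad H\leftarrow H\operatorname{diag}(\tfrac14,\lambda,\ldots,\lambda),\qquad \lambda=\sqrt{d/(d-1)}.$$

When $d=1$ there are no entries $\lambda$. The cut is *sound at level* $\theta\in(0,1]$ if

$$\sigma(x)\ge\theta\mu(x)\quad\text{and}\quad |a-f(x)|\le\frac{\sigma(x)}{8\sqrt d}. \tag{6}$$

**Lemma 3.1.** *If every cut is sound at level $\theta$, then (5) always holds and the number of cuts is at most*

$$C(\theta)=Jd\log_2(16\kappa\sqrt d/\theta).$$

*Proof.* Let $\rho=\theta/(8\kappa\sqrt d)$. We claim that the ellipsoid of class $j$ always contains the ball of radius $\rho$ about $\beta_j$. This is true initially.

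Let $\beta=c+Hw$ be in that ball just before a cut, with $\|w\|\le1$. By (6),

$$|\beta^TB(x)-a|\le\rho\kappa\mu(x)+\frac{\sigma(x)}{8\sqrt d}\le\frac{\sigma(x)}{4\sqrt d}.$$

Thus $|w_1-t|\le1/(4\sqrt d)$, and

$$16(w_1-t)^2+(1-1/d)\sum_{i\ge2}w_i^2\le1.$$

This says that $\beta$ lies in the new ellipsoid, proving the claim.

A cut multiplies the volume by at most $\sqrt{\mathrm e}/4<1/2$. Each class therefore receives at most $d\log_2(2/\rho)$ cuts.

## 4. Main theorems

The learning algorithm is built from a simulation step called a *probe*, specified in Section 4.2. A probe at $x$ uses the current $\nu$. It returns either a list of states smaller than $x$, or an estimate of $\mu(x)$, which may be *flagged*. Begin with the list $(x_0)$, and probe the members of the current list in turn.

1. If a probe returns a list, discard the current list and start on the new one.
2. If a probe at $x$ returns a flagged estimate $a$, cut at $x$ with value $a$ and start again from the list $(x_0)$.
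3. If a probe at $x_0$ returns an unflagged estimate, output it. After an unflagged estimate at any other state, proceed to the next member.

For $A\ge1$, define

$$\alpha(A)=\log_m(1+A+\cdots+A^{m-1}).$$

Thus $\alpha(A)=\log_2(1+A)$ for binary branching. In general $\alpha(A)\ge1$ and

$$(m-1)\log_mA\le\alpha(A)\le1+(m-1)\log_mA. \tag{7}$$

Throughout, $\Lambda=1+\eta\sqrt d$.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and let $0<\epsilon\le1/4$ and $0<\delta\le1/3$. Put $L=\log(nd\kappa/\epsilon)$ and $L'=\log(JndL/\delta)$. The probes can be chosen so that the output is within $\epsilon\mu(x_0)$ of $\mu(x_0)$ with probability at least $1-\delta$, at the following costs.*

(a) *For every $\eta$, using only basic calls, the cost is*

$$O\big(Jd^2\Lambda^3\,n^{3+\alpha(100\Lambda)}\,\epsilon^{-2}LL'^2\big).$$

(b) *If $\eta\le1/(100m\sqrt{nd})$, using both kinds of call, the cost is*

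$$O\big(Jd^2n^3(1+\eta^2/\epsilon^2)LL'\big).$$

(c) *If $\eta=0$, using both kinds of call, the error bound holds with probability 1 and the cost is*

$$O\big(Jdn\{\log(\kappa/\epsilon)+n\log(2d)\}\big).$$

Part (c) is exponential convergence. In part (b), the dependence on $\epsilon$ is of order $\log(1/\epsilon)\log\log(1/\epsilon)$ until $\epsilon$ reaches $\eta$. The next theorem shows that the growing exponent in part (a) is necessary.

**Theorem 4.2.** *Let $n\ge2m$, and let $D\ge2$ be an integer such that either*

$$\text{(i)}\ \ D\le1+\eta,\qquad\text{or}\qquad\text{(ii)}\ \ 16mD^2\log D\,\log_mn\le\eta^2(d-1).$$

*There is a finite collection of cascades satisfying Assumptions 3.1 and 3.2, with common sizes, classes and basis, $J\le n$ and $\kappa=2(D+\eta)$, that has the following property. Any algorithm attaining relative error $1/4$ with probability at least $2/3$ on every member has, on some member, expected cost at least*

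$$\tfrac13D^{-2m}\,n^{\alpha(D)}.$$

*This holds even if a call may be made at any state $x$ and reveals all of $P(x,\cdot)$. In case (i), one known function $\nu$ satisfies $\mu\le\nu\le D\mu$ for every member.*

Let $\mathcal C(n,d,\eta)$ be the least worst-case expected cost of attaining relative error $1/4$ with probability $2/3$, under Assumptions 3.1 and 3.2 with $J=n$ and $\kappa=2^n$.

**Corollary 4.1.** *Let $n\to\infty$, with $d$ and $\Lambda$ bounded by fixed powers of $n$. If $\Lambda$ is bounded, then $\mathcal C(n,d,\eta)$ is polynomially bounded. If $\log\Lambda/\log\log n\to\infty$, then*

$$\mathcal C(n,d,\eta)=n^{(1+o(1))(m-1)\log_m\Lambda}.$$

When nothing has to be learned, the exponent can be located more closely.

**Theorem 4.3.** *Under Assumption 3.1, suppose that a function $\nu$ with $\mu\le\nu\le K\mu$ is given, and let $0<\epsilon\le1/4$. There is an unbiased estimator that attains relative error $\epsilon$ with probability at least $2/3$, using an expected number of basic calls*

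$$O\big(K^2n^{2\alpha(\sqrt K)}\epsilon^{-2}\big).$$

For integer $K\ge2$, Theorem 4.2(i) shows that the exponent of $n$ cannot be less than $\alpha(K)$. The difference $2\alpha(\sqrt K)-\alpha(K)$ is at most 1, by the Cauchy–Schwarz inequality, and it tends to 0 as $K\to\infty$.

### 4.1. Technical results on splitting

Let $S_0=(x),S_1,\ldots,S_\tau=\emptyset$ be the stacks obtained by repeatedly replacing the top state with one family drawn from the zero-variance kernel $Q_\mu$. Then $\tau\le\ell(x)$. Write $\mathrm E_*$ for expectation over this sequence, which is used only in the analysis, and $|S|$ for the length of a stack.

**Lemma 4.1.** *Suppose $r$ is bounded. In a splitting run from $x$, for every non-negative measurable function $G$ of a stack,*

$$\mathrm E\sum_{S\ \mathrm{created}}G(S)=r(x)\,\mathrm E_*\sum_{t=1}^\tau\frac{G(S_t)}{r(S_t)}. \tag{8}$$

*The initial stack is not counted as created. Moreover,*

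$$\mathrm EZ=r(x),\qquad \operatorname{var}Z=r(x)\,\mathrm E_*\sum_{t=1}^\tau r(S_t). \tag{9}$$

*Proof.* Let $M(S,\mathrm dT)$ be the intensity of the stacks created by a non-empty stack $S$. By (2) and (4), the kernel $M(S,\mathrm dT)r(T)/r(S)$ is the transition kernel of $(S_t)$. The ratios telescope along a path, so the mean measure of generation $t$ is the law of $S_t$ on $\{t\le\tau\}$, multiplied by $r(x)/r(S_t)$. Summing over $t$ gives (8).

Let $Z_t$ be the sum of $r(S)$ over the non-empty stacks of generation $t$, plus the number of empty stacks created up to that generation. Since $\int M(S,\mathrm dT)r(T)=r(S)$, this is a martingale, with $Z_0=r(x)$ and $Z_n=Z$.

By the variance formula for Poisson sums, a stack $S$ contributes $\int M(S,\mathrm dT)r(T)^2$ to the conditional variance of the next increment. Hence $\operatorname{var}Z$ is the left side of (8) with $G(S)=r(S)^2$. This proves (9).

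**Lemma 4.2.** *For every $A\ge1$ and every realization of $(S_t)$,*

$$\sum_{t=0}^{\tau}A^{|S_t|}\le2An^{\alpha(A)}.$$

*Proof.* Write $\alpha=\alpha(A)$. We first check that

$$1+A+\cdots+A^{j-1}\le j^\alpha,\qquad1\le j\le m. \tag{10}$$

This is clear for $A=1$. For $A>1$, let $g(s)=\log\{(A^{\exp s}-1)/(A-1)\}$. Its derivative is $u/(1-\mathrm e^{-u})$, where $u=\mathrm e^s\log A$, so $g$ is convex. Since $g(0)=0$ and $g(\log m)=\alpha\log m$, inequality (10) follows.

Now let $\ell_1\ge\cdots\ge\ell_m\ge\ell_{m+1}=0$. The vector $(\ell_1,\ldots,\ell_m)$ is the sum over $j$ of $\ell_j-\ell_{j+1}$ times the indicator of $\{1,\ldots,j\}$. Minkowski's inequality and (10) give

$$\Big(\sum_iA^{i-1}\ell_i^\alpha\Big)^{1/\alpha}\le\sum_jj(\ell_j-\ell_{j+1})=\sum_i\ell_i. \tag{11}$$

We show by induction on size that $\sum_{t<\tau}A^{|S_t|-1}\le\ell(x)^\alpha$. Let the first family be $(y_1,\ldots,y_j)$. While $y_i$ and its descendants are being processed, exactly the $i-1$ states $y_1,\ldots,y_{i-1}$ lie beneath them. By the induction hypothesis, (11) and (1), the sum is at most

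$$1+\sum_iA^{i-1}\ell(y_i)^\alpha\le1+(\ell(x)-1)^\alpha\le\ell(x)^\alpha.$$

Multiply by $A$ and add 1 for the empty stack.

The last lemma isolates what is required of a probe. Suppose that some states are designated *poor*, in a way that may depend on the current ellipsoids and on $\mu$. Given $\theta$ and $q$, call the outcome of a probe at $x$ *correct* if it is one of the following:

- a flagged estimate that gives a cut sound at level $\theta$;
- an unflagged estimate within $\epsilon\mu(x)$ of $\mu(x)$, where $x$ is not poor;
- a list of at most $q$ states, all smaller than $x$, of which at least one is poor.

**Lemma 4.3.** *If all outcomes are correct, the learning algorithm stops within $(C(\theta)+1)(1+qn)$ probes, and its output has relative error at most $\epsilon$.*

*Proof.* A returned list cannot be exhausted, because a probe at its poor member leads to step 1 or step 2. Each replacement in step 1 lowers the largest size in the list. Thus a cut or an output occurs within $1+qn$ probes of each start from $(x_0)$. Lemma 3.1 bounds the number of cuts, and the output is a correct unflagged estimate.

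### 4.2. Proofs of the upper bounds

*Proof of Theorem 4.3.* Replace $\nu$ by $\nu/\sqrt K$, so that $K^{-1/2}\le r\le K^{1/2}$. Write $\alpha=\alpha(\sqrt K)$. Both $r(S)$ and $1/r(S)$ are at most $(\sqrt K)^{|S|}$.

By Lemmas 4.1 and 4.2, the estimate $\nu(x_0)Z$ is unbiased and has relative variance at most $2Kn^\alpha$. The expected number of stacks, including the initial one, is also at most $2Kn^\alpha$. Each stack requires at most two calls, one to create it and one to find the total intensity (4). Average $\lceil6Kn^\alpha/\epsilon^2\rceil$ independent runs and apply Chebyshev's inequality.

*Proof of Theorem 4.1.* In each part we halt with an arbitrary output if the probe bound of Lemma 4.3 is exceeded, a list is exhausted, or a call is undefined. None of these happens while outcomes are correct. Up to the first incorrect outcome, (5) holds. It therefore suffices to bound the conditional error probability of one probe given (5), and to take a union bound.

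**Part (a).** Set

$$A=100\Lambda,\qquad \omega=\frac{\epsilon}{A\sqrt d},\qquad N=\Big\lceil\frac{16n}{\omega^2}\Big\rceil,\qquad \Gamma=\lceil32NAn^{\alpha(A)}\rceil.$$

Call $y$ poor if $r(y)<1/A$, and call a stack *clean* if it contains no poor state.

A *trial* at $x$ performs $N$ independent splitting runs, creating stacks one at a time in a fixed order. Independently, it chooses $V$ uniformly from $\{1,\ldots,\Gamma\}$. If a $V$th stack is created, the trial aborts and records that stack. Otherwise it reports the average $\bar Z$ of the $N$ runs. A trial uses at most $N+2\Gamma$ calls.

A probe consists of $k$ independent trials. If at least $k/4$ abort, it returns the list of all states in the recorded stacks. This list has at most $q=kn$ members, all smaller than $x$. Otherwise, let $\hat r$ be a median of the reported averages. The probe returns $a=\hat r\nu(x)$, flagged if $\hat r<2/A$.

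For the analysis, imagine every trial continued to completion. Since $r\le1$, formula (9) gives $\operatorname{var}Z\le n$, and so

$$\mathrm P[|\bar Z-r(x)|>\omega]\le\tfrac1{16}. \tag{12}$$

A clean stack has $1/r(S)\le A^{|S|}$. By (8) and Lemma 4.2, the expected number of clean stacks created in a completed trial is at most $2NAn^{\alpha(A)}$. As $V$ is uniform and independent of the runs,

$$\mathrm P[\text{the trial aborts at a clean stack}]\le\frac{2NAn^{\alpha(A)}}{\Gamma}\le\tfrac1{16}. \tag{13}$$

By Hoeffding's inequality, with probability at least $1-2\mathrm e^{-k/16}$, each of the events in (12) and (13) occurs in fewer than $k/4$ trials. We check that the outcome is then correct, with $\theta=1$.

If a list is returned, some recorded stack is not clean, so the list contains a poor state.

If an estimate is returned, more than $3k/4$ trials reported and fewer than $k/4$ were inaccurate. Hence $|\hat r-r(x)|\le\omega$. When the estimate is unflagged, $r(x)\ge1/A$. Thus $x$ is not poor, and $|a-\mu(x)|\le\omega\nu(x)\le\epsilon\mu(x)$.

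When the estimate is flagged, $r(x)<3/A$. Since $1+\eta\le\Lambda$, we have $f(x)\le0.03\nu(x)$, and (5) gives $\sigma(x)\ge\nu(x)/4\ge\mu(x)$. Also

$$|a-f(x)|\le\omega\nu(x)+\eta\mu(x)\le\frac{1+3\eta\sqrt d}{A\sqrt d}\,\nu(x)\le\frac{0.03\,\nu(x)}{\sqrt d}\le\frac{\sigma(x)}{8\sqrt d}.$$

The cut is therefore sound.

Since $C(1)=O(JdL)$, there is a $k=O(L')$ for which

$$(C(1)+1)(1+kn^2)\,2\mathrm e^{-k/16}\le\delta.$$

There are $O(JdLkn^2)$ probes, each of cost $O(k\Gamma)$, and $\Gamma=O(d\Lambda^3n^{1+\alpha(A)}\epsilon^{-2})$. This proves (a).

**Part (b).** Put

$$\epsilon_1=\min\Big\{\epsilon,\frac1{100m\sqrt{nd}}\Big\},\qquad \theta=16\sqrt d\,\max\{\eta,\epsilon_1\}.$$

Then $\eta\le\theta\le1/(6m\sqrt n)$. Call $y$ poor if $\sigma(y)>\theta\nu(y)$, a condition the algorithm can evaluate. If $y$ is not poor, (5) gives

$$1\ge r(y)\ge\frac{1-2\theta}{1+\eta}\ge1-3\theta. \tag{14}$$

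Call a state *safe* if its family under $Q_\nu$ almost surely has no poor member.

A probe at $x$ simulates $k$ batches of $N=\lceil288nm^2\theta^2/\epsilon_1^2\rceil$ histories under $Q_\nu$. Before each collision, it tests the particle for safety by a conditional call. At the first unsafe particle, the probe stops and returns a poor member of the conditioned family. This is a correct outcome with $q=1$. If every particle is safe, the probe returns a median $a$ of the batch averages of $Y$, flagged if $x$ is poor.

For one history, let $W$ be the product of the factors $r(\xi_v)/\bar r(v)$ in (3), stopped just before the first unsafe particle. At a safe particle, (14) gives

$$\tfrac12\le1-3m\theta\le r(\xi_v)\le1.$$

The corresponding factor has conditional mean 1 and conditional variance at most $9m^2\theta^2$. There are at most $n$ factors, so

$$\mathrm EW=1,\qquad \operatorname{var}W\le(1+9m^2\theta^2)^n-1\le18nm^2\theta^2.$$

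Generate all $kN$ independent copies of $W$, whether or not the probe stops. By Chebyshev's inequality, a batch average differs from 1 by more than $\epsilon_1$ with probability at most $1/16$. By Hoeffding's inequality, their median does so with probability at most $\mathrm e^{-k/16}$.

Whenever the probe returns an estimate, that estimate is $\mu(x)$ times this median. Outside the exceptional event it therefore has relative error at most $\epsilon_1$. If it is flagged, then $\sigma(x)>\theta\mu(x)$ and

$$|a-f(x)|\le(\epsilon_1+\eta)\mu(x)\le\frac{\theta\mu(x)}{8\sqrt d}\le\frac{\sigma(x)}{8\sqrt d}.$$

So the outcome is correct.

Now $C(\theta)=O(JdL)$, and some $k=O(L')$ makes the total error probability at most $\delta$. There are $O(JdLn)$ probes, each using at most $2nkN$ calls, and $N=O(nd(1+\eta^2/\epsilon^2))$. This proves (b).

**Part (c).** For $0\le j\le n$, let $\theta_j=\epsilon(32m\sqrt d)^{j-n}$. Call $y$ poor if $\sigma(y)>\theta_{\ell(y)}\nu(y)$, and define safety as before. A probe at an unsafe state returns a poor offspring. A probe at a safe state $x$ returns $\zeta(x)$, flagged if $x$ is poor.

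Suppose $x$ is safe and has size $j$. Its offspring have size at most $j-1$, so (5) with $\eta=0$ gives $1-2m\theta_{j-1}\le\bar r(x)\le1$. By (3),

$$0\le\zeta(x)-\mu(x)\le4m\theta_{j-1}\mu(x)=\frac{\theta_j\mu(x)}{8\sqrt d}.$$

This is at most $\epsilon\mu(x)$. If $x$ is poor, it is also at most $\sigma(x)/(8\sqrt d)$, and $\sigma(x)\ge\theta_1\mu(x)$. Since $f=\mu$, every outcome is almost surely correct, with $\theta=\theta_1$ and $q=1$. Each probe uses at most two calls, and

$$C(\theta_1)=O\big(Jd\{\log(\kappa/\epsilon)+n\log(2d)\}\big).$$

Lemma 4.3 completes the proof.

## 5. An example

We now construct the cascades of Theorem 4.2. Let

$$b=1+D+\cdots+D^{m-1},\qquad h=\lfloor\log_m(n/2)\rfloor.$$

The states are the vertices of a complete $b$-ary tree of height $h$, with root $x_0$. A vertex at height $j$ above the leaves has size $1+m+\cdots+m^j$, which is at most $2m^h\le n$.

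A particle at an internal vertex moves to a uniformly chosen child and splits there into $m$ particles. A particle at a leaf is detected with a probability attached to that leaf, and has no offspring. Thus (1) holds. The tally is the probability that all $m^h$ final particles are detected.

In the *reference cascade*, every leaf has detection probability $1/D$. Its importance at height $j$ is $\mu_0=D^{-m^j}$. For each leaf $w$ there is also an *alternative cascade*, identical except that $w$ has detection probability 1. Let $w_j$ be the ancestor of $w$ at height $j$, with $w_0=w$. The importance function of this alternative is

$$\mu_w(x)=\begin{cases}D\mu_0(x)&\text{if }x\in\{w_0,\ldots,w_h\},\\ \mu_0(x)&\text{otherwise.}\end{cases} \tag{15}$$

This follows from (2) by induction, because

$$\frac{D^m+(b-1)}{b}=D.$$

Splitting into $m$ particles raises the discrepancy from $D$ to $D^m$, and averaging over $b$ destinations brings it back to $D$. The discrepancy thus keeps its magnitude while its source becomes $b$ times harder to find at each level.

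*Proof of Theorem 4.2.* We first verify Assumption 3.2. In case (i), the function $\nu=D\mu_0$ satisfies $\mu\le\nu\le D\mu$ for all the cascades. Take one class, $B=\nu e_1$ and $\beta_1=e_1$.

In case (ii), take the heights as classes. Put $M=b^h$ and $\rho=2\sqrt{\log M/(d-1)}$. Since $b<D^m$, we have $\log M\le m\log D\log_mn$, so (ii) implies

$$(D-1)\rho\le\eta/2.$$

There exist $M$ unit vectors in $\mathbb R^{d-1}$ whose pairwise inner products are at most $\rho$ in absolute value. Indeed, choose their coordinates independently and uniformly from $\pm(d-1)^{-1/2}$. By Hoeffding's inequality, each of the fewer than $M^2/2$ pairs fails with probability at most $2M^{-2}$.

Assign these vectors $\varphi(x)$ to the vertices, using none twice at the same height. Define

$$B(x)=(D+\eta)\,\mu_0(x)\,(1,\varphi(x)).$$

For the reference cascade, take $\beta_j=(1+\eta/2,\,0)/(D+\eta)$. For the alternative at $w$, take

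$$\beta_j=\frac{(1+\eta/2,\ (D-1)\varphi(w_j))}{D+\eta}.$$

These vectors have norm at most 1, and $\|B\|\le2(D+\eta)\mu$. In the reference cascade, $f/\mu_0=1+\eta/2$. In the alternative, $f/\mu_0$ equals $D+\eta/2$ at $w_j$ and lies in $[1,1+\eta]$ at the other vertices of height $j$. By (15), Assumption 3.2 holds in every case.

Now consider an algorithm with the stated accuracy. Because $D\ge2$, its output is at most $5\mu_0(x_0)/4$ with probability at least $2/3$ in the reference cascade, and with probability at most $1/3$ in each alternative.

The kernels of the reference cascade and of the alternative at $w$ differ only at $w$. The two executions can therefore be coupled to agree until a call is made at $w$. It follows that, in the reference cascade, every leaf is called with probability at least $1/3$. Since $h\ge\log_mn-2$, the expected cost is at least

$$\tfrac13b^h\ge\tfrac13b^{-2}n^{\log_mb}\ge\tfrac13D^{-2m}n^{\alpha(D)}.$$

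*Proof of Corollary 4.1.* Theorem 4.1(a) and (7) give

$$\mathcal C(n,d,\eta)\le n^{(m-1)\log_m\Lambda+O(1)},$$

where the constant depends also on the powers of $n$ that bound $d$ and $\Lambda$. This proves both upper bounds.

Suppose $\log\Lambda/\log\log n\to\infty$. If $d=1$, take $D=\lfloor\Lambda\rfloor$ in case (i) of Theorem 4.2. If $d\ge2$, take $D=\lfloor\Lambda/\log^2n\rfloor$. Then case (ii) holds for large $n$, because $\eta^2(d-1)\ge(\Lambda-1)^2/2$ and $\log D=O(\log n)$.

In both cases $\log D\sim\log\Lambda$, the factor $D^{2m}$ is polynomially bounded, and $2(D+\eta)\le2^n$ for large $n$. The lower bound now follows from (7).

## 6. Concluding remarks

The growing exponent comes entirely from the particles waiting on the stack, since each contributes its own factor of model error. Without branching, a stack holds at most one state, and the same proofs apply with $n^{\alpha(A)}$ replaced by $n$. Section 5 shows that in the worst case no other simulation scheme avoids this accumulation.

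Keeping $\nu$ above $\mu$ is what makes learning possible in Theorem 4.1(a). A bad approximation then shows itself through excess work, and a randomly interrupted run points to a state where the model should be corrected.

The results have several limitations. They require a known size function. Labelling states by collision counts supplies one, but the model must then hold for each count, and we do not know the optimal cost when only the unlabelled importance function is modelled. The lower bound concerns the worst case, and particular transport problems may be much easier. In Corollary 4.1, the upper and lower exponents differ by $O(\log\log n)$, and the exact exponent in Theorem 4.3 for fixed $K$ remains open. The polynomial factors have not been optimized, and the algorithms have not been tested numerically.
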